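# Assessing linearity in any dimension: minimax rates for fixed and sequential designs

Claude

*Autonomous unpublished manuscript*

## Summary

Consider the best approximation to a function on $[0,1]^d$ that is linear in a known transformation $\phi$ of each input. Owen (2000) estimated its variance from a number of independent points of order $d^{2/3}$. The best possible order for independent points is now known to be $d^{1/2}$. This paper shows that, under Owen's moment conditions, $n$ suitably chosen points give root mean squared error $O(n^{-1/2})$ uniformly in $d$, and that this rate is optimal. It also determines exactly what must be assumed about $\phi$. For bounded functions, points chosen in advance can attain this uniform rate if and only if $P(|\phi|>t)=O(t^{-4})$. Points chosen sequentially can attain it if and only if $P(|\phi|>t)=O(t^{-3})$, and two stages suffice. Every slower polynomial rate is characterized in the same way.

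*Key words and phrases.* Computer experiment, heavy tails, minimax rate, quasi-regression, sequential design.

## 1 Introduction

The linear variation $\sigma_{\rm L}^2$ of a function $f$ on $[0,1]^d$ is the variance explained by regressing $f(X)$ on $\phi(X^1),\dots,\phi(X^d)$. Owen (2000) showed that it can be estimated from fewer than $d$ evaluations. He assumed eighth moments for $f$ and $\phi$. His Theorem 4.1, followed by a bias correction, gives a mean squared error of order $1/n+d/n^2+d^2/n^3$ from $n$ independent uniform points.

For independent points the dependence on $d$ has since been settled. Dicker (2014) and Verzelen & Gassiat (2018) obtained squared error of order $1/n+d/n^2$ in Gaussian linear models. Kong & Valiant (2018) obtained it for arbitrary responses under fourth moment conditions. They also record, from Verzelen & Villers (2010), that order $d^{1/2}$ observations are necessary.

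In a numerical problem we may choose the points, and this is known to help for special inputs. Matulef, O'Donnell, Rubinfeld & Servedio (2010) used correlated pairs of binary or Gaussian points to estimate the linear variation of a two-valued function within $\epsilon$ from $O(\epsilon^{-4})$ evaluations, in any dimension. Saunshi, Gupta, Braverman & Arora (2022) reduced this to $O(\epsilon^{-3})$ for binary inputs by extrapolating in the correlation, and suggested that higher order extrapolation would do better. For binary inputs every additive function is linear. For general $\phi$ the two notions differ, and pairs formed by resampling coordinates measure additivity.

This paper treats every square integrable $\phi$. Under Owen's conditions, and under considerably weaker ones, Theorem 5.1 gives mean squared error $O(1/n)$ with no term in $d$. Thus $O(\epsilon^{-2})$ evaluations suffice, and this order is optimal. All of the points are chosen in advance, and the cost is $O(nd)$ when $n\le d$.

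The main result, Theorem 6.1, gives a necessary and sufficient condition on $\phi$ for each polynomial rate. In particular, suppose that $P(|\phi|>t)$ has exact order $t^{-s}$. Then the minimax root mean squared error, over functions with $|f|\le1$ in arbitrary dimension, has the following order.

| Tail exponent | Points chosen in advance | Points chosen sequentially |
|---|---|---|
| $s\ge4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3\le s<4$ | $n^{-(1-2/s)}$ | $n^{-1/2}$ |
| $2<s<3$ | $n^{-(1-2/s)}$ | $n^{-(3/2-3/s)}$ |

Several tools are borrowed. The random grouping of inputs in Section 3 is the count sketch of Charikar, Chen & Farach-Colton (2004), and varying factors in groups goes back at least to Watson (1961). The bias reduction in Section 4 is Richardson extrapolation, used much as in Saunshi et al. (2022). The lower bounds use the method of two fuzzy hypotheses (Tsybakov 2009).

Section 2 gives definitions and writes $\sigma_{\rm L}^2$ as a sum of inner products. Section 3 estimates one such inner product with a fixed design, and Section 4 does so in two stages. Section 5 combines these estimates. Section 6 proves the lower bounds and the main theorem, and Section 7 concludes.

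## 2 Notation and definitions

### 2.1 Definitions

We keep Owen's notation. Points are $X=(X^1,\dots,X^d)$. Integrals and the norms $\|\cdot\|_q$ refer to the uniform distribution. For vectors $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix. The known function $\phi$ on $[0,1]$ has $\int\phi=0$ and $\int\phi^2=1$. Put
$$\beta_0=\int f,\qquad \beta_r=\int f(X)\phi(X^r)\,dX,\qquad \sigma_{\rm L}^2=\sum_{r=1}^d\beta_r^2,\qquad \sigma^2=\|f-\beta_0\|_2^2 .$$
Let $\tau(t)$ be the measure of $\{|\phi|>t\}$. The upper bounds assume that
$$\tau(t)\le Kt^{-s},\qquad t\ge1, \tag{1}$$
for some $s>2$ and $K\ge1$.

**Example 2.1 (Owen's conditions)** *If $\int\phi^8<\infty$ then (1) holds with $s=4$. This covers ordinary linearity, $\phi(x)=\sqrt{12}(x-1/2)$, and Gaussian linearity, where $\phi$ is the normal quantile function.*

**Example 2.2 (Student inputs)** *If $\phi$ is the standardized quantile function of Student's distribution on $s>2$ degrees of freedom, then $\tau(t)$ has exact order $t^{-s}$.*

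### 2.2 Designs and risks

A procedure evaluates $f$ at no more than $n$ points and returns an estimate $\hat\sigma_{\rm L}^2$. It may be randomized. Its design is *fixed* if all points are chosen before any value is seen. It is *sequential* if each point may depend on earlier values. Define
$$R_{\rm fix}(n)=\sup_{d\ge1}\ \inf_{\text{fixed}}\ \sup_{|f|\le1}\ \big(E(\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2)^2\big)^{1/2},$$
and define $R_{\rm seq}(n)$ by taking the infimum over sequential procedures. Then $R_{\rm seq}\le R_{\rm fix}$.

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when also $y\lesssim x$. The constants are absolute in Sections 3 and 4. They depend only on $s$, $K$ and a moment order $q$ in Sections 2.3 and 5, and they may depend on $\phi$ in Section 6. They never depend on $n$, $d$ or $f$.

### 2.3 Layers

A *layer of size* $p\in(0,1/2]$ is a function $\psi=g-\int g$ on $[0,1]$, where $0\le g\le1$ and $\int g\le p$. It satisfies $-p\le\psi\le1$ and $\|\psi\|_2^2\le p$. For $u\subseteq\{1,\dots,d\}$ let
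$$\gamma_u=\int f(X)\prod_{r\in u}\psi(X^r)\,dX,$$
and let $\gamma\in\mathbb R^d$ have entries $\gamma_r=\gamma_{\{r\}}$. If $\|f\|_2\le1$, Bessel's inequality gives
$$\sum_u\gamma_u^2\,p^{-|u|}\le1,\qquad\text{and so}\quad\|\gamma\|^2\le p. \tag{2}$$
If the $X^r$ are independent with densities $1+t_r\psi$, then
$$E f(X)=\sum_u\gamma_u\prod_{r\in u}t_r. \tag{3}$$

To cut $\phi$ into layers, put $g_k^\pm=\min\{1,\,2^{-k}(\pm\phi-2^k+1)_+\}$ for $k\ge0$. Then $\sum_k2^kg_k^\pm=(\pm\phi)_+$, which has integral $\frac12\int|\phi|\le\frac12$. Under (1), the functions $\psi_k^\pm=g_k^\pm-\int g_k^\pm$ are therefore layers of size
$$p_k=\min\{1/2,\,K2^{-s(k-1)}\}\asymp2^{-sk}.$$
The numbers $V_k=2^kp_k^{1/2}\asymp2^{-k(s/2-1)}$ are summable, so $\phi=\sum_k2^k(\psi_k^+-\psi_k^-)$ in $L^2$. Let $\gamma^{k\pm}$ be the vector belonging to $\psi_k^\pm$. For $\|f\|_2\le1$ we get
$$\sigma_{\rm L}^2=\sum_{k,l\ge0}B_{kl},\qquad B_{kl}=2^{k+l}\langle\gamma^{k+}-\gamma^{k-},\gamma^{l+}-\gamma^{l-}\rangle,\qquad|B_{kl}|\le4V_kV_l. \tag{4}$$

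The next two sections estimate $B=\langle\gamma,\gamma'\rangle$ for two layers $\psi,\psi'$ of sizes $p,p'$. Primes always refer to the second layer.

## 3 Grouped quasi-regression

In this section $4<q\le\infty$ and $\|f\|_q\le1$. The inputs are divided at random into $m$ groups, and quasi-regression is applied with one predictor for each group.

### 3.1 Definitions

Let $m$ be a power of two. Draw $\omega_1,\dots,\omega_d$ independently and uniformly from the $2m$ signed coordinate vectors of $\mathbb R^m$. For $v\in\mathbb R^d$ put $Sv=\sum_rv_r\omega_r$.

For a layer of size $p$, let $\pi$ be the smallest member of $\{1/2,1/4,\dots,1/(2m)\}$ with $\pi\ge p$. Then
$$\pi\le2p+1/m,\qquad p/\pi\le\min(1,2mp). \tag{5}$$
Split the $m$ coordinates into $D=2m\pi$ blocks of equal size. A *row* $Z\in\mathbb R^m$ is the sum of $D$ independent signed coordinate vectors, one drawn uniformly from each block, independently of $\omega$. Put
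$$\chi_r=\langle Z,\omega_r\rangle\in\{-1,0,1\},\qquad\zeta_r=\pi^{-1}1\{\chi_r=1\}-1.$$
Given $\omega$ and $Z$, draw the $X^r$ independently with densities $1+\zeta_r\psi$, and let $Y=f(X)$. These densities are nonnegative because $-\pi\le\psi\le1$.

Given $Z$ alone, the $\chi_r$ are independent and take each of the values $\pm1$ with probability $\pi$. Hence $E(\zeta_r\mid Z)=0$, and $X$ is uniform on $[0,1]^d$ given $Z$.

Keeping $\omega$ fixed, generate $m$ independent copies $(Z_i,Y_i)$ and put
$$\hat b=\frac1m\sum_{i=1}^mY_iZ_i.$$
Form $\hat b'$ from the second layer, with the same $\omega$ and otherwise independently. The estimate $\hat B=\langle\hat b,\hat b'\rangle$ uses a fixed design of $2m$ points.

### 3.2 Accuracy

In the proofs, $(\tilde Z,\tilde Y)$ is a second copy of $(Z,Y)$ for the same layer, independent of it given $\omega$. Let $M_+$ and $M_-$ count the blocks in which $Z$ and $\tilde Z$ are equal and opposite, respectively. They are two cells of a multinomial with $D$ trials, each cell having probability $\pi$. With $\mu=D\pi=2m\pi^2$,
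$$\langle Z,\tilde Z\rangle=M_+-M_-,\qquad EM_\pm=\mu,\qquad E\langle Z,\tilde Z\rangle^2=2\mu. \tag{6}$$

**Lemma 3.1** *Every function $F$ of $\chi=(\chi_1,\dots,\chi_d)$ satisfies $\operatorname{Var}(E(F\mid\omega))\le2E(F^2)/m$.*

Proof: An orthonormal basis for functions of $\chi_r$ is
$$1,\qquad\frac{\chi_r}{(2\pi)^{1/2}},\qquad\frac{\chi_r^2-2\pi}{(2\pi(1-2\pi))^{1/2}},$$
where the last function is omitted if $\pi=1/2$. Given $Z$ and $\tilde Z$, the pairs $(\chi_r,\tilde\chi_r)$ are independent. Distinct basis functions of $\chi_r$ and $\tilde\chi_r$ are conditionally orthogonal, using the symmetry $\omega_r\to-\omega_r$. The two nonconstant functions have conditional correlations
$$\rho_1=\frac{M_+-M_-}{D},\qquad\rho_2=\frac{M_++M_--2\pi D}{D(1-2\pi)}$$
with their copies. Both have mean zero. Also $E\rho_1^2=1/m$ and $E\rho_2^2=1/(m(1-2\pi))\le2/m$.

Expand $F$ in the product basis. The variance equals $E(F(\chi)F(\tilde\chi))-(EF)^2$. This is the sum of the squared nonconstant coefficients, each multiplied by some $E(\rho_1^i\rho_2^j)$ with $i+j\ge1$. That factor is zero if $i+j=1$. Otherwise it is at most $2/m$, by Cauchy–Schwarz and $|\rho_1|,|\rho_2|\le1$. □

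**Lemma 3.2** *For every $v\in\mathbb R^d$,*
$$E\big(\langle\hat b,Sv\rangle-\langle\gamma,v\rangle\big)^2\lesssim\|v\|^2(\pi+p^{1-2/q})/m.$$

Proof: Let $L=\langle Z,Sv\rangle=\sum_rv_r\chi_r$. Since $E\chi_r=0$ and $E(\chi_r\zeta_r)=1$, we have $E(YL)=\langle\gamma,v\rangle$. Given $\omega$, the statistic $\langle\hat b,Sv\rangle$ is an average of $m$ independent copies of $YL$. Apply Lemma 3.1 to $F=E(Y\mid\chi)L$ and add the expected conditional variance. This bounds the left side by $3E(Y^2L^2)/m$.

Write $L^2=\sum_rv_r^2\chi_r^2+Q$. Then $EQ^2\le8\pi^2\|v\|^4$, so $E(Y^2Q)\le3\pi\|v\|^2$. Next, $E(\chi_r^2\zeta_r)=1-2\pi$, and Hölder's inequality gives
$$E(Y^2\chi_r^2)=\int f(X)^2\big(2\pi+(1-2\pi)\psi(X^r)\big)dX\le2\pi+\int f(X)^2g(X^r)\,dX\le2\pi+p^{1-2/q}.$$
Together these bounds prove the lemma. □

**Lemma 3.3** *Let $e=E(\hat b\mid\omega)-S\gamma$ and $\Gamma=\operatorname{Cov}(\hat b\mid\omega)$. Then*
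$$E\|e\|^2+E\|\Gamma\|_F\lesssim\pi m^{-1/2}+(p/\pi)^2m^{-1}.$$

Proof: We have $EZ=0$. Also $E(Z\zeta_r\mid\omega)=\omega_r$, because the event $\chi_r=1$ has probability $\pi$, fixes one block of $Z$ at $\omega_r$, and leaves the other blocks centered. By (3),
$$e=E\Big(Z\sum_{|u|\ge2}\gamma_u\prod_{r\in u}\zeta_r\ \Big|\ \omega\Big).$$
Let $\theta=E(\zeta_r\tilde\zeta_r\mid Z,\tilde Z)=(M_+-\mu)/\mu$. Then $|\theta|\le E\zeta_r^2\le1/p$. Conditioning on the two rows and using (2),
$$E\|e\|^2=E\Big(\langle Z,\tilde Z\rangle\sum_{|u|\ge2}\gamma_u^2\theta^{|u|}\Big)\le p^2E\big(|M_+-M_-|\,\theta^2\big)\le\frac{2p^2}{\mu^2}E|M_+-\mu|^3.$$
The last step uses $|M_+-M_-|\le|M_+-\mu|+|M_--\mu|$ and Hölder's inequality. The second and fourth central moments of $M_+$ are at most $\mu$ and $\mu+3\mu^2$. So $E|M_+-\mu|^3\le\mu+2\mu^{3/2}$, which gives the bound for $e$.

For the covariance, $0\preceq\Gamma\preceq E(Y^2ZZ^{\mathsf T}\mid\omega)/m$. Therefore
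$$E\|\Gamma\|_F^2\le m^{-2}E\big(Y^2\tilde Y^2\langle Z,\tilde Z\rangle^2\big).$$
Given both rows, each of the two points is uniform, so $E(Y^2\tilde Y^2\mid Z,\tilde Z)\le\|f\|_4^4\le1$. By (6), $E\|\Gamma\|_F^2\le4\pi^2/m$. □

For real $m>0$ define
$$H_m(p)=p^{1/2-1/q}m^{-1/2}+m^{-1},\qquad U_m(p)=p^{1/2}m^{-1/4}+m^{-3/4}+m^{-1/2}\min(1,mp).$$

**Proposition 3.1** *If $4<q\le\infty$ and $\|f\|_q\le1$, then*
$$E|\hat B-B|\lesssim\sqrt{p'}\,H_m(p)+\sqrt p\,H_m(p')+U_m(p)U_m(p'). \tag{7}$$

Proof: Write
$$\hat B-B=\big(\langle\hat b,S\gamma'\rangle-B\big)+\big(\langle S\gamma,\hat b'\rangle-B\big)-\big(\langle S\gamma,S\gamma'\rangle-B\big)+\langle\hat b-S\gamma,\hat b'-S\gamma'\rangle.$$
Lemma 3.2, with (2) and (5), bounds the first two terms.

The third bracket is $\sum_{r<j}(\gamma_r\gamma_j'+\gamma_j\gamma_r')\langle\omega_r,\omega_j\rangle$. The variables $\langle\omega_r,\omega_j\rangle$ are centered and uncorrelated, with variance $1/m$. So its mean square is at most $2pp'/m\le2p'H_m(p)^2$.

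Given $\omega$, the two vectors in the last term are independent. Its conditional mean square is
$$\operatorname{tr}\big((ee^{\mathsf T}+\Gamma)(e'e'^{\mathsf T}+\Gamma')\big)\le(\|e\|^2+\|\Gamma\|_F)(\|e'\|^2+\|\Gamma'\|_F).$$
Take square roots and then expectations. Cauchy–Schwarz, Lemma 3.3 and (5) bound the result by a multiple of $U_m(p)U_m(p')$. □

For a very small layer paired with a large one, the bound (7) has order $1/m$. A second stage of sampling reduces this to $m^{-3/2}$.

## 4 Two stage quasi-regression

In this section $|f|\le1$ and $p\le p'$. The first stage selects points at which $f$ tends to be large. The second stage perturbs, all at once, the coordinates in which any selected point meets the smaller layer.

### 4.1 Definitions

For an integer $N\ge1$ put
$$\rho=\min\big\{N^{-1/14}/5,\ N(p/p')^{1/2}\big\},\qquad G=\big\lceil\rho(p'/p)^{1/2}\big\rceil,\qquad h=\rho(p'/p)^{1/2}/G.$$
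Then $G\le N$ and $h\le1$. The following experiment is repeated independently $\lfloor N/G\rfloor$ times.

In the first stage, evaluate $f$ at $G$ independent uniform points $X_j$. Retain $X_j$ with probability $(2+f(X_j))/3$, and let $I_j$ indicate retention. For $0\le\alpha\le h$ put
$$t_r(\alpha)=1-\prod_{j:I_j=1}\big(1-\alpha\psi(X_j^r)\big).$$
Every factor lies in $[0,1+hp]$, and $hGp=\rho(pp')^{1/2}\le p'/5$. Since $\exp(x)-1\le2x$ on $[0,1]$, we get $-p'\le t_r(\alpha)\le1$. Hence $1+t_r(\alpha)\psi'/p'$ is a probability density.

In the second stage, for $i=0,\dots,6$, draw $G$ independent points whose coordinates are independent and have these densities with $\alpha=ih/6$. Let $\bar Y_i$ be the average of $f$ over them. Let $c_0,\dots,c_6$ solve the Vandermonde system $\sum_ic_i(i/6)^k=1\{k=1\}$ for $0\le k\le6$. The experiment returns
$$\frac{3p'}{hG}\sum_{i=0}^6c_i\bar Y_i. \tag{8}$$

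Let $\check B$ be the average of (8) over the repetitions. It uses at most $8N$ evaluations, in two stages.

### 4.2 Accuracy

The retained points are not uniform. The next lemma controls their effect on polynomials.

**Lemma 4.1** *Let $\nu\le3$ be a probability density on $[0,1]^d$. Let $\Phi$ be a multilinear polynomial, homogeneous of degree $k$, in the variables $\psi(X_j^r)$ from at most $G$ points $X_j$. Then $E_\nu\Phi^2\le3(3G)^k\|\Phi\|_2^2$, where under $E_\nu$ the points are independent with density $\nu$.*

Proof: For a constant $c$ and a function $F$ on $[0,1]^d$ with $\int F=0$,
$$\int(c+F)^2\nu\le(1+1/G)c^2+(1+G)\int F^2\nu\le(1+1/G)\big(c^2+3G\|F\|_2^2\big).$$
So the identity map into $L^2(\nu)$, from the Hilbert space with squared norm $c^2+3G\|F\|_2^2$, has squared norm at most $1+1/G$. A tensor product of at most $G$ copies has squared norm at most $(1+1/G)^G<3$.

Distinct monomials of $\Phi$ are orthogonal in the tensor product space. Each involves at most $k$ points. Its squared norm there is thus at most $(3G)^k$ times its squared $L^2$ norm. □

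**Proposition 4.1** *If $|f|\le1$ and $p\le p'$, then*
$$E|\check B-B|\lesssim(pp')^{1/2}N^{-3/7}+p'N^{-3/2}. \tag{9}$$

Proof: Consider one experiment. By (3), a second stage value has conditional mean
$$\sum_u\gamma_u'\prod_{r\in u}\frac{t_r(\alpha)}{p'}=\sum_{k\ge0}\alpha^k\Phi_k$$
given the first stage. Here $\Phi_k$ is multilinear and homogeneous of degree $k$ in the $\psi(X_j^r)$ with $I_j=1$.

Fix the indicators $I_j$. A monomial in this expansion is specified by $u$ and, for each $r\in u$, a nonempty set of retained points. These monomials are orthogonal under the uniform distribution. For $z=p'/(2Gp)$ we have $(1+zp)^G-1\le p'$, so (2) gives
$$\sum_kz^k\|\Phi_k\|_2^2\le\sum_u\gamma_u'^2\Big(\frac{(1+zp)^G-1}{p'^2}\Big)^{|u|}\le1.$$
Given the indicators, the retained points are independent with density $(2+f)/(2+\beta_0)\le3$. Lemma 4.1 now yields
$$E(h^k\Phi_k)^2\le3(6h^2G^2p/p')^k=3(6\rho^2)^k. \tag{10}$$

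The factor in front of the sum in (8) equals $3(pp')^{1/2}/\rho$. By the choice of the $c_i$, we can split (8) into three parts.

The first part comes from $\Phi_1$ and equals
$$\frac3G\sum_{j=1}^GI_j\sum_r\gamma_r'\psi(X_j^r).$$
Its mean is $B$, because $E(I_j\psi(X_j^r))=\gamma_r/3$. Its variance is at most $9pp'/G$.

The second part comes from the $\Phi_k$ with $k\ge7$. By (10) and $\sqrt6\rho<1/2$, its mean absolute value is $\lesssim(pp')^{1/2}\rho^6$.

The third part is the second stage sampling error. It has mean zero and variance $\lesssim pp'/(\rho^2G)$.

There are at least $N/(2G)$ repetitions, so
$$E|\check B-B|\lesssim(pp')^{1/2}\big(\rho^6+\rho^{-1}N^{-1/2}\big).$$
Substituting the value of $\rho$ gives (9). □

## 5 Accuracy of the combined estimates

It remains to divide the evaluations among the terms of (4). For a nonnegative array $x$ write $[x]=(\sum x_i^{2/5})^{5/2}$. Then $[x+y]\le3([x]+[y])$, and the array $x_ky_l$ has bracket $[x][y]$. A sequence that decays geometrically away from its largest term has a bracket of the order of that term.

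Assume (1). Let $\mathcal P$ be a finite set of pairs $(k,l)$, each assigned to the method of Section 3 or of Section 4. Let $\mathcal E_{kl}$ be $2^{k+l}$ times the right side of (7) or (9), for the sizes $p_k$ and $p_l$, with $m$ or $N$ replaced by $n$.

**Lemma 5.1** *Suppose that $\|f\|_q\le1$ with $4<q\le\infty$, and that $|f|\le1$ if the method of Section 4 is used. Then there is an estimate using at most $n$ evaluations with*
$$\big(E(\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2)^2\big)^{1/2}\lesssim[\mathcal E]+\sum_{(k,l)\notin\mathcal P}V_kV_l. \tag{11}$$
*It has at most two stages, and its design is fixed if only Section 3 is used.*

Proof: Give the pair $(k,l)$ a budget of $w_{kl}n/5$ evaluations, where $w_{kl}=\mathcal E_{kl}^{2/5}/\sum_{\mathcal P}\mathcal E^{2/5}$. Share it equally among the four inner products in $B_{kl}$, taking the largest admissible $m$ or $N$.

Replacing $n$ by $wn$, with $0<w\le1$, multiplies the right side of (7) or (9) by at most $w^{-3/2}$. So $B_{kl}$ is estimated with mean absolute error $\lesssim w_{kl}^{-3/2}\mathcal E_{kl}$. If the budget is below $32$, use the estimate zero instead. The same bound then follows from (4), because the right sides of (7) and (9) are at least a constant times $(pp')^{1/2}$ when their argument is bounded.

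Sum the estimates over $\mathcal P$. Since $\sum w_{kl}^{-3/2}\mathcal E_{kl}=[\mathcal E]$, the sum has mean absolute error at most some $\delta$ of the order stated in (11).

Let $\hat\sigma_{\rm L}^2$ be the median of five independent copies of the sum. Its error exceeds $x$ with probability at most $10(\delta/x)^3$. Its mean squared error is therefore at most $21\delta^2$. □

### 5.1 Fixed designs

**Theorem 5.1** *Assume (1) with $2<s\le4$, and let $4<q\le\infty$. For all $n$ and $d$ there is a procedure with a fixed design such that, for every $f\in L^q$,*
$$E(\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2)^2\le C\,\|f-\beta_0\|_q^4\ n^{-2(1-2/s)}, \tag{12}$$
*where $C$ depends only on $s$, $K$ and $q$. For $s=4$ the bound is $C\|f-\beta_0\|_q^4/n$.*

Proof: First suppose that $\|f\|_q\le1$. Let $\epsilon=n^{2/s-1}\ge n^{-1/2}$ and $J=\lfloor(2/s)\log_2n\rfloor$. Then $2^J\le n\epsilon\le n$ and $V_J\asymp\epsilon$. Use the method of Section 3 on
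$$\mathcal P=\{(k,l):k,l\le J,\ k+l\le9J/8\}.$$
The omitted pairs contribute $\lesssim\epsilon+(J+1)\epsilon^{9/8}\lesssim\epsilon$ to (11).

For the retained pairs, $\mathcal E_{kl}=V_lH_k+V_kH_l+U_kU_l$, where for $k\le J$ we abbreviate $H_k=2^kH_n(p_k)$ and $U_k=2^kU_n(p_k)$. Since $2^{k(1-s/4)}\le n^{2/s-1/2}$,
$$H_k\lesssim\epsilon\,2^{-ks(1/4-1/q)}+2^k/n.$$
Thus $[H]\lesssim\epsilon$. As $[V]\lesssim1$, the first two terms of $\mathcal E$ have bracket $\lesssim\epsilon$.

Next write $U_k=U_k^{(1)}+U_k^{(2)}+U_k^{(3)}$, with
$$U_k^{(1)}=V_kn^{-1/4},\qquad U_k^{(2)}=2^kn^{-3/4},\qquad U_k^{(3)}=2^kn^{-1/2}\min(1,np_k).$$
The third sequence peaks where $2^k\asymp n^{1/s}$. Therefore
$$[U^{(1)}]\lesssim n^{-1/4}\le\epsilon^{1/2},\qquad[U^{(2)}]\lesssim\epsilon n^{1/4},\qquad[U^{(3)}]\lesssim n^{1/s-1/2}=\epsilon^{1/2}.$$
These bounds handle every product except those of $U^{(2)}$ with $U^{(2)}$ or $U^{(3)}$. On $\mathcal P$ the entries of those products are at most $2^{k+l}n^{-5/4}\le\epsilon n^{-1/8}$. Their brackets are then at most $(J+1)^5\epsilon n^{-1/8}\lesssim\epsilon$. So $[\mathcal E]\lesssim\epsilon$, and Lemma 5.1 gives mean squared error $\lesssim\epsilon^2$.

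The estimate is homogeneous of degree two in $f$. For general $f$ its mean squared error is thus $\lesssim\|f\|_q^4\epsilon^2$. Now spend one evaluation at an independent uniform point $X_0$, and apply the estimate to $f-f(X_0)$ with the other $n-1$. This leaves $\sigma_{\rm L}^2$ unchanged, and $E\|f-f(X_0)\|_q^4\le16\|f-\beta_0\|_q^4$. For $n=1$ the estimate zero suffices. □

Every point of this design is marginally uniform. If a draw from a known univariate density counts as one operation, each point and its row take $O(d+n)$ operations. For $n\le d$ the total is $O(nd)$, as for ordinary quasi-regression.

**Corollary 5.1** *Assume (1) with $s=4$, and let $4<q\le\infty$. There is an estimate $\hat r$, using a fixed design of at most $2n$ points, such that for every $f\in L^q$ with $\sigma>0$,*
$$E\big(\hat r-\sigma_{\rm L}^2/\sigma^2\big)^2\lesssim\frac{\|f-\beta_0\|_q^4}{\sigma^4\,n}.$$

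Proof: Let $\hat\sigma^2$ be the empirical variance of $f$ at $n$ independent uniform points. Its mean squared error is $\lesssim\|f-\beta_0\|_4^4/n$. Let $\hat r$ be $\hat\sigma_{\rm L}^2/\hat\sigma^2$ truncated to $[0,1]$, or zero if $\hat\sigma^2=0$. In every case
$$\sigma^2\,|\hat r-\sigma_{\rm L}^2/\sigma^2|\le|\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2|+|\hat\sigma^2-\sigma^2|.$$
Now apply Theorem 5.1. □

Under conditions (6), (8) and (9) of Owen (2000), the corollary applies with $q=8$. The degree of linearity is then estimated with mean squared error $O(1/n)$, uniformly in $d$.

### 5.2 Two stage designs

**Theorem 5.2** *Assume (1) with $2<s\le3$. For all $n$ and $d$ there is a two stage procedure such that, whenever $|f|\le1$,*
$$E(\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2)^2\le C\,n^{-2(3/2-3/s)},$$
*where $C$ depends only on $s$ and $K$.*

Proof: Let $\epsilon=n^{3/s-3/2}\ge n^{-1/2}$ and $J=\lfloor(3/s)\log_2n\rfloor$. Then $2^J\le n^{3/2}\epsilon$ and $V_J\asymp\epsilon$. Take $\mathcal P=\{(k,l):k,l\le J\}$. The omitted pairs contribute $\lesssim\epsilon$ to (11).

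For $k+l\le J/6$ use Section 3 with $q=\infty$. Both layer sizes are then at least a constant times $n^{-1/2}$. For such $p$ we have $H_n(p)\lesssim(p/n)^{1/2}$ and $U_n(p)\lesssim p^{1/2}n^{-1/4}$. Hence $\mathcal E_{kl}\lesssim V_kV_ln^{-1/2}$, and these entries have bracket $\lesssim\epsilon$.

For the other pairs use Section 4. If $k\ge l$, then
$$\mathcal E_{kl}\lesssim V_kV_l\,n^{-3/7}+2^k\,2^{-l(s-1)}n^{-3/2},$$
and the case $k<l$ is symmetric. The second term has bracket $\lesssim2^Jn^{-3/2}\le\epsilon$. In the first term, $V_kV_l\lesssim\epsilon^{1/6}$ because $k+l>J/6$. Also $n^{-3/7}=n^{-5/12}n^{-1/84}\le\epsilon^{5/6}n^{-1/84}$. So its bracket is $\lesssim(J+1)^5\epsilon n^{-1/84}\lesssim\epsilon$. Lemma 5.1 completes the proof. □

## 6 Lower bounds and minimax rates

We construct two random functions. In one, the contribution from the tail of $\phi$ reinforces the contribution from its center. In the other it opposes it. Their linear variations differ, but they are hard to tell apart.

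### 6.1 Comparing two Gaussian fields

**Lemma 6.1** *Let $y$ be a centered Gaussian vector with covariance $\Sigma_+$ or $\Sigma_-$. Suppose that $\Sigma_\pm\succeq I$, that corresponding entries differ by at most $\delta$, and that $n\delta\le1/2$. A procedure reads $n$ distinct entries of $y$, and its record has law $P_\pm$. Then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_-,P_+)\le\begin{cases}n^2\delta^2/2&\text{for a fixed design,}\\(n+1)n^2\delta^2/2&\text{for a sequential design.}\end{cases}$$

Proof: Condition on the internal randomness of the procedure. Let $L_\pm$ be the lower triangular Cholesky factors of the two covariance matrices restricted to the chosen entries, in the order read. Let $M=L_+^{-1}L_-$.

We have $\|L_+^{-1}\|_{\rm op}\le1$. So the eigenvalues $\lambda_i$ of $MM^{\mathsf T}-I$ satisfy $\sum\lambda_i^2\le n^2\delta^2\le1/4$. Put $A_0=\sum_i(M_{ii}^2-1-2\log M_{ii})\ge0$. For every possible choice of entries,
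$$A_0+\sum_{j<i}M_{ij}^2=\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le n^2\delta^2. \tag{13}$$

Let $\varepsilon$ be $L_-^{-1}$ times the vector of values read. Row $i$ of each of $L_\pm$ and $M$ is determined before the $i$th value is seen. Under $P_-$, the variable $\varepsilon_i$ is standard normal given the past. The log likelihood ratio is $\sum_i\{-\log M_{ii}-\varepsilon_i^2/2+(M\varepsilon)_i^2/2\}$. Taking expectations,
$$2\,\mathrm{KL}(P_-,P_+)=E_-\Big(A_0+\sum_i\Big(\sum_{j<i}M_{ij}\varepsilon_j\Big)^2\Big).$$
For a fixed design $M$ is not random, and this equals the left side of (13). In general, Cauchy–Schwarz and (13) bound it by $n^2\delta^2E_-(1+\|\varepsilon\|^2)=(n+1)n^2\delta^2$. □

We use two further facts. First, suppose that two sequences of priors on $\{|f|\le1\}$ make $\sigma_{\rm L}^2$ converge in probability to limits a distance $\Delta>0$ apart. Suppose also that the records always have divergence at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Under one of the priors, the estimate then misses the corresponding limit by at least $\Delta/2$ with probability at least $3/8$. Far enough along the sequence, it misses $\sigma_{\rm L}^2$ by at least $\Delta/4$ with probability at least $1/4$. Therefore
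$$\sup_{|f|\le1}\big(E(\hat\sigma_{\rm L}^2-\sigma_{\rm L}^2)^2\big)^{1/2}\ge\Delta/8. \tag{14}$$

Second, partition the cube into finitely many cells $Q$. Let $F$ be constant on each cell, with independent centered values of variance at most one. By Cauchy–Schwarz,
$$E\sigma_{\rm L}^2(F)\le\sum_r\sum_Q\Big(\int_Q\phi(X^r)\,dX\Big)^2\le d\max_Q|Q|. \tag{15}$$
Note also that $\sigma_{\rm L}(\cdot)$ is a seminorm bounded by $\|\cdot\|_2$.

### 6.2 Lower bounds

Fix sets $A_+\subseteq\{\phi>0\}$ and $A_-\subseteq\{\phi<0\}$ of equal positive measure, on which $|\phi|$ is at most some finite $t_0$. Put $\xi_0=1_{A_+}-1_{A_-}$ and $b_0=\int\phi\xi_0>0$.

**Proposition 6.1** *There is a $c>0$, depending only on $\phi$, with the following property. Let $t\ge t_0$ and $0<p\le\tau(t)/2$. If $24np^{1/2}\le1$, then $R_{\rm fix}(n)\ge ctp^{1/2}$. If $34n^{3/2}p^{1/2}\le1$, then $R_{\rm seq}(n)\ge ctp^{1/2}$.*

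Proof: Choose a set $A$ of measure $p$ inside $\{\phi>t\}$ or inside $\{\phi<-t\}$. Put $\xi_1=(1_A-p)/p^{1/2}$ and $\xi_\pm=\xi_0\pm\xi_1$. Then $|\int\phi\xi_1|\ge tp^{1/2}$. Since $\int\xi_0\xi_1=0$, the functions $\xi_\pm$ have a common squared norm $\kappa\le2$.

The sets $A_+$, $A_-$, $A$ and the remainder partition $[0,1]$. Their products partition the cube into cells of measure at most $(1-|A_+|)^d$. Let $W$ take independent $N(0,1)$ values on the cells. Let $v_1,\dots,v_d$ be independent $N(0,1/d)$ variables, independent of $W$. Let $T$ be the set of points with at most $2pd$ coordinates in $A$. Define
$$y_\pm(X)=\sum_rv_r\xi_\pm(X^r)+W(X),\qquad f_\pm=1_T\sin y_\pm.$$

We first find the limit of $\sigma_{\rm L}^2(f_\pm)$ as $d\to\infty$. The measure of $T$ tends to one, so the factor $1_T$ can be dropped. By (15), $\sin y_\pm$ can then be replaced by its mean over $W$. That mean is $\exp(-1/2)\sin\sum_rv_r\xi_\pm(X^r)$, whose $r$th linear coefficient is
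$$\exp(-1/2)\operatorname{Im}\Big(\int\phi\exp(iv_r\xi_\pm)\ \prod_{j\ne r}\int\exp(iv_j\xi_\pm)\Big).$$
The functions $\xi_\pm$ are bounded and centered. Also $\sum v_r^2\to1$ and $\max|v_r|\to0$ in probability. So the first integral is $iv_r\int\phi\xi_\pm+O(v_r^2)$, and the product tends to $\exp(-\kappa/2)$ uniformly in $r$. It follows that
$$\sigma_{\rm L}^2(f_\pm)\to\exp(-1-\kappa)\Big(b_0\pm\int\phi\xi_1\Big)^2$$
in probability. The two limits differ by at least $4\exp(-3)\,b_0tp^{1/2}$.

Now consider any procedure. Evaluations outside $T$, and repeated evaluations in one cell, give no information. For large $d$ the procedure can therefore be simulated by reading $y_\pm$ on exactly $n$ distinct cells of $T$. A fixed design remains fixed.

For $X\in T$ we have $d^{-1}\sum_r|\xi_1(X^r)|\le3p^{1/2}$. At any $X,\tilde X\in T$, the two covariances thus differ by
$$\Big|\frac2d\sum_r\big(\xi_0(X^r)\xi_1(\tilde X^r)+\xi_1(X^r)\xi_0(\tilde X^r)\big)\Big|\le12p^{1/2}.$$
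Both covariance matrices dominate $I$, because of $W$. Lemma 6.1 with $\delta=12p^{1/2}$ gives divergence at most $1/8$ in each of the two cases stated. The result follows from (14). □

**Proposition 6.2** *There is a $c>0$, depending only on $\phi$, such that in every dimension $d\ge1$, every sequential procedure with $n$ evaluations has worst case root mean squared error at least $cn^{-1/2}$ over $|f|\le1$.*

Proof: Partition $[0,1]$ into small cells on which $\xi_0$ is constant, and let $W$ take independent $N(0,1)$ values on them. Put $f_\theta(X)=\sin(\theta\xi_0(X^1)+W(X^1))$. Its mean over $W$ is $\exp(-1/2)\xi_0(X^1)\sin\theta$. By (15), $\sigma_{\rm L}^2(f_\theta)\to\exp(-1)b_0^2\sin^2\theta$ in probability as the cells shrink.

Take $\theta=1/2$ and $\theta=1/2+1/(2\sqrt n)$. The limits differ by at least a constant times $n^{-1/2}$. Even if the argument of the sine is revealed, each new cell adds at most $1/(8n)$ to the divergence. Now apply (14). □

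### 6.3 The main theorem

**Theorem 6.1** *Let $\phi$ be any function with $\int\phi=0$ and $\int\phi^2=1$, and let $0<a\le1/2$. The risks of Section 2.2, taken over $|f|\le1$ and all dimensions, satisfy the following.*

1. *$R_{\rm fix}(n)=O(n^{-a})$ if and only if $\tau(t)=O(t^{-2/(1-a)})$ as $t\to\infty$.*
2. *$R_{\rm seq}(n)=O(n^{-a})$ if and only if $\tau(t)=O(t^{-6/(3-2a)})$ as $t\to\infty$. In that case two stages attain the rate.*
3. *$R_{\rm fix}(n)\ge R_{\rm seq}(n)\ge cn^{-1/2}$ for some $c>0$.*
4. *If $\tau(t)\asymp t^{-s}$ as $t\to\infty$, with $s>2$, then as $n\to\infty$,*
$$R_{\rm fix}(n)\asymp n^{-\min(1/2,\ 1-2/s)},\qquad R_{\rm seq}(n)\asymp n^{-\min(1/2,\ 3/2-3/s)}.$$

Proof: Sufficiency in part 1 is Theorem 5.1 with $s=2/(1-a)$. Sufficiency in part 2 is Theorem 5.2 with $s=6/(3-2a)$.

For necessity, take $t$ large with $\tau(t)>0$, and put $p=\tau(t)/2\le t^{-2}$. In part 1, apply Proposition 6.1 with the largest admissible $n$, which has order $p^{-1/2}$. This gives $tp^{1/2}=O(p^{a/2})$, or $p=O(t^{-2/(1-a)})$. In part 2 the largest admissible $n$ has order $p^{-1/3}$. This gives $tp^{1/2}=O(p^{a/3})$, or $p=O(t^{-6/(3-2a)})$.

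Part 3 is Proposition 6.2.

The upper bounds in part 4 follow from parts 1 and 2. For the lower bounds, take $p=(24n)^{-2}$ or $p=34^{-2}n^{-3}$, respectively. For large $n$ there is a $t\asymp p^{-1/s}$ with $t\ge t_0$ and $\tau(t)\ge2p$. Proposition 6.1 bounds the risk below by a multiple of $p^{1/2-1/s}$. Combining this with part 3 completes the proof. □

## 7 Conclusions

When the evaluation points can be chosen and Owen's moment conditions hold, the number of evaluations needed to assess linearity does not grow with the dimension. The root mean squared error is of order $n^{-1/2}$. In the worst case over bounded functions, that order cannot be improved even for $d=1$.

The tail of $\phi$ decides whether this rate is available, and whether sequential sampling improves the rate. For uniform and Gaussian inputs a fixed design is already rate optimal. For Student inputs on three degrees of freedom, the best rate for fixed designs that is uniform in $d$ is $n^{-1/3}$, while two stages give $n^{-1/2}$.

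Three limitations should be noted. The two stage bound is proved only for bounded $f$. Proposition 6.1 concerns the worst dimension, so it does not exclude faster rates when $d$ is small compared with $n$. Finally, the constants have not been optimized, and the designs have not been tested numerically.

## References

Charikar, M., Chen, K. & Farach-Colton, M. (2004), 'Finding frequent items in data streams', *Theoretical Computer Science* **312**, 3–15.

Dicker, L. H. (2014), 'Variance estimation in high-dimensional linear models', *Biometrika* **101**, 269–284.

Kong, W. & Valiant, G. (2018), Estimating learnability in the sublinear data regime, *in* 'Advances in Neural Information Processing Systems 31'. arXiv:1805.01626.

Matulef, K., O'Donnell, R., Rubinfeld, R. & Servedio, R. A. (2010), 'Testing halfspaces', *SIAM Journal on Computing* **39**, 2004–2047.

Owen, A. B. (2000), 'Assessing linearity in high dimensions', *Annals of Statistics* **28**, 1–19.

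Saunshi, N., Gupta, A., Braverman, M. & Arora, S. (2022), 'Understanding influence functions and datamodels via harmonic analysis', arXiv:2210.01072.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Verzelen, N. & Gassiat, E. (2018), 'Adaptive estimation of high-dimensional signal-to-noise ratios', *Bernoulli* **24**, 3683–3710.

Verzelen, N. & Villers, F. (2010), 'Goodness-of-fit tests for high-dimensional Gaussian linear models', *Annals of Statistics* **38**, 704–752.

Watson, G. S. (1961), 'A study of the group screening method', *Technometrics* **3**, 371–388.
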